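\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\Prob}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\nopt}{n^\star}
\newcommand{\pto}{\stackrel{p}{\rightarrow}}

\title{A Short Proof that the Upper Confidence Bound Algorithm is Stable}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Khamaru and Zhang proved that the number of times the Upper Confidence Bound (UCB) algorithm pulls each arm is asymptotically deterministic. We give a one-page proof of their theorem. Fix a level, and count for each arm the pulls needed to bring its index down to that level. Then either every arm has received at least this many pulls, or every arm has received at most this many. This reduces the theorem to a law of large numbers for the first passage time of one random walk, which follows from Doob's inequality. The proof needs only bounded fourth moments in place of sub-Gaussian tails. With a short addition it also gives their theorem for a growing number of arms $K$, with the condition $\log K=o(\log T)$ on $K$ and the horizon $T$ relaxed to $K=o(T)$.
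\end{abstract}

\section{Introduction}

A bandit algorithm uses the rewards it has seen to decide which arm to sample next. The sample sizes it produces are therefore random and depend on the data, and the usual normal approximation for a sample mean can fail. By the work of Lai and Wei~\cite{LW}, the approximation survives if the algorithm is \emph{stable}, meaning that each sample size is asymptotically equivalent to a deterministic sequence tending to infinity.

Khamaru and Zhang~\cite[Theorem~3.1]{KZ} proved that the UCB algorithm is stable for any fixed number of arms, and they identified the deterministic sample sizes. The gaps between the arm means may vary with the horizon, so their theorem covers tied, nearly tied and well separated arms at once. This paper gives a simpler proof of that theorem, in which the arms are analysed one at a time.

\subsection{Related work}

\subsubsection{Stability of the UCB algorithm}
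The UCB algorithm goes back to Lai and Robbins~\cite{LR} and Lai~\cite{Lai}; see also~\cite{ACF}. Kalvit and Zeevi~\cite{KalZ} found its limiting sampling proportions for two arms, and Fan and Glynn~\cite{FG} proved limit theorems for fixed gaps. After~\cite{KZ}, Han, Khamaru and Zhang~\cite{HKZ} obtained non-asymptotic bounds for Gaussian rewards. They interpret the deterministic sample sizes as those at which all the noiseless indices share a common level, and we borrow this interpretation. Chen and Lu~\cite{CL} found the fluctuations of the sample sizes for two arms, and Fan et al.~\cite{FHLXZ} studied a variance-aware version of the algorithm.

\subsubsection{Index policies and first passage times}
Describing an index policy by the times at which the separate arms fall to a given level is a classical idea in the theory of Gittins indices; see Whittle~\cite{Whittle}, Mandelbaum~\cite{Mandelbaum} and El Karoui and Karatzas~\cite{EK}. Lemma~\ref{lem:order} below is an elementary form of it. Comparing indices with a fixed threshold is also standard in upper bounds on regret~\cite[Chapters~7--8]{LS}. Recently Wang, Ye and Zhong~\cite{WYZ} used a related offline representation to bound the variance of the sample sizes under a modified UCB algorithm with decreasing indices. Our random walk estimates use standard tools, namely dyadic blocks and Wald's identities~\cite{Gut}. What we have not seen elsewhere is the derivation of the stability theorem from these passage times.

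\subsection{The source of stability: A closer look}
Draw a horizontal line at height $\ell$. The index of an arm moves only when that arm is pulled, and the algorithm always pulls an arm of highest index. An arm that falls to the line must therefore wait there until all the others have fallen to it too. If arm $a$ needs $\tau_a$ pulls to reach the line, then at round $\sum_a\tau_a$ the sample sizes are exactly $\tau_1,\dots,\tau_K$. Each $\tau_a$ depends only on the rewards of arm $a$, so it involves no adaptivity. We draw two nearby lines, one reached just before round $T$ and one just after, and the sample sizes at round $T$ are caught between them.

\subsection{Contributions}
\begin{itemize}
\item[(a)] We prove the stability theorem of~\cite{KZ} in full, with Doob's maximal inequality as the only outside result.
\item[(b)] The same proof applies to rewards with bounded fourth moments. The extension to heavy tails was raised as a question in~\cite{KZ}.
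\item[(c)] We extend the theorem of~\cite{KZ} on a growing number of arms to all $K=o(T)$, again under fourth moments. For Gaussian rewards this range was reached in~\cite{HKZ}.
\end{itemize}

\subsection{Organization}
Section~\ref{sec:setup} fixes notation. Section~\ref{sec:main} states the theorem and compares the proofs, and Section~\ref{sec:grow} treats many arms. The whole proof of the main theorem is in Section~\ref{sec:proof-main}. Section~\ref{sec:discussion} comments on the scope of the method. The appendices concern only the corollary and the case of many arms.

\section{Problem set up}
\label{sec:setup}

There are $K$ arms and $T>K$ rounds. All limits are taken as $T\to\infty$, and the reward distributions may depend on $T$. Arm $a$ has mean $\mu_a$ and variance $\sigma_a^2$. We label the arms so that $\Delta_a:=\mu_1-\mu_a\ge0$ for all $a$; several arms may be optimal.

As usual~\cite[Section~4.6]{LS}, we draw the rewards in advance. The $i$th pull of arm $a$ returns $\mu_a+\xi_{a,i}$, where the $K$ sequences $(\xi_{a,i})_{i\ge1}$ are independent and each is i.i.d.\ with mean zero. The index of arm $a$ after $m$ pulls is
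\[
U_a(m)=\mu_a+\frac{S_{a,m}}{m}+\frac{\gamma}{\sqrt m},
\qquad\text{where}\quad S_{a,m}=\sum_{i=1}^m\xi_{a,i},\quad \gamma=\sqrt{2\log T}.
\]
Let $n_{a,t}$ be the number of pulls of arm $a$ in the first $t$ rounds.

\medskip\noindent
\textbf{The UCB algorithm.} Each arm is pulled once in rounds $1,\dots,K$. In each round $t=K+1,\dots,T$, an arm maximizing $U_a(n_{a,t-1})$ is pulled, with ties broken in any way.

\subsection{The deterministic sample sizes}
For $y>0$ put
\[
\phi_a(y)=\Big(\frac1{\sqrt y}+\frac{\Delta_a}{\gamma}\Big)^{-2},
\qquad\text{so that}\quad 0<\phi_a(y)\le\phi_1(y)=y .
\]
The function $\sum_a\phi_a$ is continuous and strictly increasing from $0$ to $\infty$. Hence there is a unique $\nopt$ with
\begin{equation}\label{eq:nstar}
\sum_a\phi_a(\nopt)=T,\qquad\text{and it satisfies}\quad T/K\le\nopt\le T .
\end{equation}
Divided by $T$, this is the equation that defines $\nopt$ in~\cite{KZ}. We write $\nopt_a=\phi_a(\nopt)$.

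\section{Main results}
\label{sec:main}

We assume that, for a constant $\kappa$ not depending on $T$,
\begin{equation}\label{eq:moment}
\E\,\xi_{a,1}^4\le\kappa\qquad\text{for all arms }a .
\end{equation}
The assumption in~\cite{KZ} is that the rewards are sub-Gaussian with parameters bounded by a constant $\lambda$. Integrating the tail bound $2e^{-x^2/2\lambda^2}$ shows that this implies~\eqref{eq:moment} with $\kappa=16\lambda^4$. The following statement therefore contains~\cite[Theorem~3.1]{KZ}.

\begin{theorem}\label{thm:main}
Let $K$ be fixed. Suppose that~\eqref{eq:moment} holds and that $\Delta_a/\sqrt{2\log T}\to0$ for every arm. Then the UCB algorithm satisfies, for every arm $a$,
\[
\frac{n_{a,T}}{\nopt_a}
=\frac{n_{a,T}}{\big(1/\sqrt{\nopt}+\Delta_a/\sqrt{2\log T}\big)^{-2}}\;\pto\;1 .
\]
\end{theorem}

The proof is in Section~\ref{sec:proof-main}.

\subsection*{Comparison to prior work}
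The proof in~\cite{KZ} starts from a finite-time law of the iterated logarithm, obtained from a mixture of supermartingales. It compares arm $a$ with arm $1$ at the last pull of each, which bounds $n_{a,T}$ in terms of the random number $n_{1,T}$. Four steps follow: an a priori bound $n_{1,T}\ge T/2K$, an approximate version of~\eqref{eq:nstar} for $n_{1,T}$, the inversion of this approximate equation, and the transfer of the result to the other arms. For two arms the last-pull argument can be shortened, since one sample size determines the other~\cite[Appendix~C.1]{FHLXZ}. The proof in~\cite{HKZ} compares the algorithm with a noiseless version in continuous time. It uses continuity estimates for the noiseless trajectories and a Gaussian boundary crossing bound, and in return it gives rates and regret formulas that we do not attempt.

Our proof chooses a deterministic level first and lets each arm run down to it. No random sample size is ever substituted into $\phi_a$, so there is no a priori bound to prove and no approximate equation to invert. The algorithm enters only through an exact ordering (Lemma~\ref{lem:order}), and the noise only through an estimate for a single arm (Lemma~\ref{lem:passage}).

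\subsection{Statistical inference}
For completeness we record the consequence that motivates the theorem; compare~\cite[Theorem~3.2]{KZ}. Let $\bar X_a$ be the sample mean of arm $a$ after $T$ rounds, and let $z_q$ be the standard normal $q$-quantile.

\begin{corollary}\label{cor:ci}
In the setting of Theorem~\ref{thm:main}, suppose that each $\sigma_a$ is bounded away from zero and that $\hat\sigma_a/\sigma_a\pto1$. Then the vector $\big(\sqrt{n_{a,T}}\,(\bar X_a-\mu_a)/\hat\sigma_a\big)_{a\le K}$ converges in distribution to $\mathcal N(0,I_K)$. For fixed $u\neq0$ and $\alpha\in(0,1)$, the interval
\[
u^\top\bar X\pm z_{1-\alpha/2}\Big(\sum_a u_a^2\hat\sigma_a^2/n_{a,T}\Big)^{1/2}
\]
covers $u^\top\mu$ with probability tending to $1-\alpha$.
\end{corollary}

See Appendix~\ref{app:cor} for the proof.

\section{How many arms can the argument handle?}
\label{sec:grow}

Now let $K$ depend on $T$. Following~\cite{KZ}, we ask that a positive fraction of the arms be near-optimal: for some constants $B,\beta>0$ and all large $T$,
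\begin{equation}\label{eq:near}
|\mathcal S_B|\ge\beta K,\qquad\text{where}\quad
\mathcal S_B=\{b:\Delta_b\sqrt{\nopt}/\gamma\le B\}.
\end{equation}

\begin{theorem}\label{thm:grow}
Suppose that $K=o(T)$ and that~\eqref{eq:moment} and~\eqref{eq:near} hold. Then $n_{a,T}/\nopt_a\pto1$ for every sequence of arms $a=a(T)$ with $\Delta_a/\sqrt{2\log T}\to0$.
\end{theorem}

This contains~\cite[Theorem~4.1]{KZ}, where the condition $\log K=o(\log T)$ pays for a union bound over the arms. In our argument the other arms affect arm $a$ only through the sum of their passage times, so a bound in expectation is enough. The proof is in Section~\ref{sec:proof-grow}.

\section{Proofs of Theorems}

\subsection{Proof of Theorem~\ref{thm:main}}
\label{sec:proof-main}

Fix a constant $c\in(0,2)$ with $c\ne1$, and put $\nu_a=\phi_a(c\nopt)\le2T$. By the definition of $\phi_a$, the level
\[
\ell:=\mu_1+\gamma/\sqrt{c\nopt}=\mu_a+\gamma/\sqrt{\nu_a}
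\]
is the same for all arms. The number of pulls that arm $a$ needs to reach it is
\begin{equation}\label{eq:tau}
\tau_a:=\inf\{m\ge1:U_a(m)\le\ell\}
=\inf\Big\{m\ge1:\sqrt{\frac m{\nu_a}}\ge1+\frac{S_{a,m}}{\gamma\sqrt m}\Big\}.
\end{equation}

\begin{lemma}\label{lem:order}
If $\sum_a\tau_a\ge T$, then $n_{a,T}\le\tau_a$ for all $a$. If $\sum_a\tau_a\le T$, then $n_{a,T}\ge\tau_a$ for all $a$.
\end{lemma}

\begin{proof}
Since $\sum_an_{a,T}=T$, the failure of either claim gives arms $a,b$ with $n_{a,T}>\tau_a$ and $n_{b,T}<\tau_b$. Pull number $\tau_a+1$ of arm $a$ was made after the first $K$ rounds, when the index of $a$ was $U_a(\tau_a)\le\ell$. At that moment arm $b$ had fewer than $\tau_b$ pulls, so its index exceeded $\ell$. This contradicts the UCB rule.
\end{proof}

\begin{lemma}\label{lem:passage}
For each $\epsilon\in(0,1)$ and each arm $a$, we have
\[
(1-\epsilon)^2\nu_a\le\tau_a\le\lceil(1+\epsilon)^2\nu_a\rceil
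\]
except with probability at most $p_T(\epsilon):=12\kappa(4+\log_2T)/(\epsilon\gamma)^4=O(1/\log T)$.
\end{lemma}

\begin{proof}
The upper bound is at most $8T$. So by~\eqref{eq:tau}, both bounds hold if $|S_{a,m}|\le\epsilon\gamma\sqrt m$ for all $m\le8T$. Cover this range by at most $4+\log_2T$ blocks $[n,2n)$ with $n=1,2,4,\dots$. Doob's inequality states that $\Prob(\max_{m\le N}Y_m\ge x)\le\E Y_N/x$ for a nonnegative submartingale $Y$ and $x>0$. Take $Y_m=S_{a,m}^4$, for which $\E Y_N=N\E\xi_{a,1}^4+3N(N-1)\sigma_a^4\le3\kappa N^2$. The probability of a violation in the block $[n,2n)$ is then at most
\[
\Prob\Big(\max_{m\le2n}|S_{a,m}|\ge\epsilon\gamma\sqrt n\Big)
\le\frac{3\kappa(2n)^2}{(\epsilon\gamma)^4n^2}=\frac{12\kappa}{(\epsilon\gamma)^4}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of the theorem]
By the formula for $\phi_a$, each ratio $\nu_a/\nopt_a$ lies between $1$ and $c$. Thus all terms of $\sum_a\nu_a-T=\sum_a(\nu_a-\nopt_a)$ have the sign of $c-1$. Keeping only the term $a=1$,
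\begin{equation}\label{eq:margin}
\Big|\sum_a\nu_a-T\Big|\ge|c-1|\,\nopt\ge|c-1|\,T/K .
\end{equation}
Next, $\nu_a\to\infty$ because $\nopt\ge T/K\to\infty$ and $\Delta_a/\gamma\to0$. Lemma~\ref{lem:passage} therefore gives $\tau_a/\nu_a\pto1$, and so
\begin{equation}\label{eq:sum}
\sum_a\tau_a=\sum_a\nu_a+o_p(T).
\end{equation}
By~\eqref{eq:margin} and~\eqref{eq:sum}, $\sum_a\tau_a-T$ has the sign of $c-1$ with probability tending to one. On that event Lemma~\ref{lem:order} yields
\[
\frac{n_{a,T}}{\nopt_a}\le c\,\frac{\tau_a}{\nu_a}\quad\text{if }c>1,
\qquad\qquad
\frac{n_{a,T}}{\nopt_a}\ge c\,\frac{\tau_a}{\nu_a}\quad\text{if }c<1 .
\]
Since $\tau_a/\nu_a\pto1$ and $c$ may be taken arbitrarily close to $1$ on either side, $n_{a,T}/\nopt_a\pto1$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:grow}}
\label{sec:proof-grow}

We keep the notation above. Lemmas~\ref{lem:order} and~\ref{lem:passage} hold for any $K$ and any gaps. For the arm $a$ in the statement we still have $\nu_a\to\infty$, and hence $\tau_a/\nu_a\pto1$. The preceding proof thus applies once we recover a margin of order $T$ in~\eqref{eq:margin} and the estimate~\eqref{eq:sum}.

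For $b\in\mathcal S_B$ and $y\le2\nopt$ we have $\phi_b'(y)=(1+\Delta_b\sqrt y/\gamma)^{-3}\ge(1+2B)^{-3}$. Keeping all the terms in $\mathcal S_B$, we can replace~\eqref{eq:margin} by
\[
\Big|\sum_b\nu_b-T\Big|\ge\frac{\beta K\,|c-1|\,\nopt}{(1+2B)^3}\ge\frac{\beta\,|c-1|}{(1+2B)^3}\,T .
\]
For~\eqref{eq:sum} we use the following bound, proved in Appendix~\ref{app:lemma}.

\begin{lemma}\label{lem:wald}
Every arm $b$ satisfies $\E\tau_b\le(1+\sigma_b/\gamma)^2\nu_b+2$.
\end{lemma}

Lemma~\ref{lem:passage} gives $\E(\nu_b-\tau_b)_+\le(2\epsilon+p_T(\epsilon))\nu_b$. As $\sigma_b\le\kappa^{1/4}$, we obtain, uniformly in $b$,
\[
\E|\tau_b-\nu_b|=\E(\tau_b-\nu_b)+2\,\E(\nu_b-\tau_b)_+\le(4\epsilon+o(1))\,\nu_b+2 .
\]
Sum over $b$, using $\sum_b\nu_b\le2\sum_b\nopt_b=2T$ and $K=o(T)$. Since $\epsilon$ is arbitrary, $\E\sum_b|\tau_b-\nu_b|=o(T)$, and Markov's inequality gives~\eqref{eq:sum}. \qed

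\section{Discussion}
\label{sec:discussion}

Lemma~\ref{lem:order} uses only that the index of an arm is a function of that arm's own observations. For any index policy of this kind, it turns a proof of stability into a first passage problem for a single arm. The particular form of the UCB bonus matters in Lemma~\ref{lem:passage}, where it dominates the noise, and in the margin~\eqref{eq:margin}.

The lemma does not apply as it stands when the indices of unpulled arms change with time, for instance when $\log T$ in the bonus is replaced by $\log t$. That version of the algorithm is also outside the theorem of~\cite{KZ}. We have not tried to find the weakest moment condition or the best rate of convergence.

\begin{thebibliography}{99}

\bibitem{Anscombe}
F.~J. Anscombe. Large-sample theory of sequential estimation. \emph{Proc. Cambridge Philos. Soc.} 48 (1952), 600--607.

\bibitem{ACF}
P.~Auer, N.~Cesa-Bianchi and P.~Fischer. Finite-time analysis of the multiarmed bandit problem. \emph{Machine Learning} 47 (2002), 235--256.

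\bibitem{CL}
Y.~Chen and J.~Lu. A characterization of sample adaptivity in UCB data. arXiv:2503.04855.

\bibitem{EK}
N.~El Karoui and I.~Karatzas. General Gittins index processes in discrete time. \emph{Proc. Natl. Acad. Sci. USA} 90 (1993), 1232--1236.

\bibitem{FG}
L.~Fan and P.~W. Glynn. The typical behavior of bandit algorithms. arXiv:2210.05660.

\bibitem{FHLXZ}
Y.~Fan, Y.~Han, J.~Lv, X.~Xu and Z.~Zhou. Allocation stability and Wald inference under variance-aware UCB. arXiv:2412.08843.

\bibitem{Gut}
A.~Gut. \emph{Stopped Random Walks}, 2nd ed. Springer, 2009.

\bibitem{HKZ}
Q.~Han, K.~Khamaru and C.-H. Zhang. UCB algorithms for multi-armed bandits: Precise regret and adaptive inference. arXiv:2412.06126.

\bibitem{KalZ}
A.~Kalvit and A.~Zeevi. A closer look at the worst-case behavior of multi-armed bandit algorithms. \emph{Advances in Neural Information Processing Systems} 34 (2021).

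\bibitem{KZ}
K.~Khamaru and C.-H. Zhang. Inference with the upper confidence bound algorithm. arXiv:2408.04595.

\bibitem{Lai}
T.~L. Lai. Adaptive treatment allocation and the multi-armed bandit problem. \emph{Ann. Statist.} 15 (1987), 1091--1114.

\bibitem{LR}
T.~L. Lai and H.~Robbins. Asymptotically efficient adaptive allocation rules. \emph{Adv. in Appl. Math.} 6 (1985), 4--22.

\bibitem{LW}
T.~L. Lai and C.~Z. Wei. Least squares estimates in stochastic regression models with applications to identification and control of dynamic systems. \emph{Ann. Statist.} 10 (1982), 154--166.

\bibitem{LS}
T.~Lattimore and C.~Szepesv\'ari. \emph{Bandit Algorithms}. Cambridge University Press, 2020.

\bibitem{Mandelbaum}
A.~Mandelbaum. Discrete multi-armed bandits and multi-parameter processes. \emph{Probab. Theory Related Fields} 71 (1986), 129--147.

\bibitem{WYZ}
K.~Wang, Y.~Ye and H.~Zhong. Toward the optimal regret--instability trade-off in multi-armed bandits. arXiv:2608.17841.

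\bibitem{Whittle}
P.~Whittle. Multi-armed bandits and the Gittins index. \emph{J. Roy. Statist. Soc. Ser. B} 42 (1980), 143--149.

\end{thebibliography}

\appendix

\section{Proof of Corollary~\ref{cor:ci}}
\label{app:cor}

We follow Anscombe's argument~\cite{Anscombe}. Fix $a$, and put $k=\lceil\nopt_a\rceil\to\infty$ and $Z_a=S_{a,k}/(\sigma_a\sqrt k)$. The $Z_a$ are independent. Each is asymptotically standard normal by Lyapunov's theorem, because $\kappa/(\sigma_a^4k)\to0$. For $\delta\in(0,1)$ and $\eta>0$, Doob's inequality for the squared partial sums on each side of $k$ gives
\[
\Prob\Big(\max_{|m-k|\le\delta k}|S_{a,m}-S_{a,k}|\ge\eta\sigma_a\sqrt k\Big)\le2\delta/\eta^2 .
\]
Since $n_{a,T}/k\pto1$ and $\delta$ is arbitrary, $\sqrt{n_{a,T}}\,(\bar X_a-\mu_a)/\hat\sigma_a=Z_a+o_p(1)$. This proves the first claim.

It also shows that $u^\top(\bar X-\mu)$, divided by its estimated standard error, equals $w^\top Z+o_p(1)$. Here $w$ is the deterministic unit vector proportional to $(u_a\sigma_a/\sqrt{\nopt_a})_{a\le K}$. Every subsequence has a further subsequence along which $w$ converges, so $w^\top Z$ converges in distribution to $\mathcal N(0,1)$. This proves the second claim. \qed

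\section{Proof of Lemma~\ref{lem:wald}}
\label{app:lemma}

Drop the subscript $b$. For an integer $M\ge1$, let $\rho=\min(\tau,M)$ and $r=\E\rho\ge1$. Since $\rho-1<\tau$, the definition~\eqref{eq:tau} gives
\[
\frac{\rho-1}{\sqrt\nu}\le\sqrt{\rho-1}+\frac{S_{\rho-1}}{\gamma},
\]
which also holds when $\rho=1$, with $S_0=0$. Wald's identity for the bounded stopping time $\rho$ gives $\E S_\rho=0$ and $\E\sum_{i\le\rho}\xi_i^2=\sigma^2r$. Hence
\[
\E S_{\rho-1}=-\E\xi_\rho\le(\E\xi_\rho^2)^{1/2}\le\sigma\sqrt r .
\]
Taking expectations in the first display and using Jensen's inequality, we get $r-1\le(1+\sigma/\gamma)\sqrt{\nu r}$. Squaring and dividing by $r$ gives $r\le(1+\sigma/\gamma)^2\nu+2$. Now let $M\to\infty$. \qed

\end{document}
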